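# Sampling the MMD Graph Kernel: Tight Query Bounds for Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much of a graph must be read to evaluate the vanilla MMD graph kernel (MMD-GK) of Sun & Fan (2024). We consider undirected graphs with node features of norm at most one, $L$ levels of propagation, and any family of Gaussian kernels whose least bandwidth is $h\le 1$. First, we prove that estimating the MMD between two graphs to a sufficiently small additive error $\epsilon$ takes $\Omega(L/(h\epsilon^2))$ queries, in the worst case over graph sizes. The bound holds for adaptive randomized algorithms, on regular graphs of large degree with three node labels. Secondly, we attain this bound with an algorithm whose number of queries does not depend on the graph size, the degrees, the feature dimension or the number of bandwidths. Thirdly, we show that estimating all pairwise distances among $N$ graphs takes $\Theta(N\log N\cdot L/(h\epsilon^2))$ queries. The same rates hold for the kernel values when the similarity parameter $\gamma$ is fixed. For the deep kernel with ReLU or LeakyReLU activation, we obtain a lower bound only.

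## 1 INTRODUCTION

Graph kernels turn the comparison of molecules, proteins or networks into a numerical similarity, and their usefulness depends on the cost of evaluating it. The MMD-GK of Sun & Fan (2024) propagates node features for $L$ levels and regards the results as a distribution. It then compares two such distributions by the largest maximum mean discrepancy (MMD) over a family of Gaussian kernels. Their Theorem 3 computes it in time $\mathcal O(Lmd+\kappa n^2d)$, for $n$ nodes, $m$ edges, $d$ feature coordinates and $\kappa$ bandwidths. They name scalability as a direction for future work. We ask how far this cost can fall when a small error is allowed.

Sampling is the natural approach, but it meets two obstacles. Firstly, the propagated feature of a sampled node is not available, since it may depend on the whole graph. It must itself be estimated, and the Gaussian kernel turns the estimation noise into bias. Secondly, the symmetric normalization used by MMD-GK gives unbounded weights to sampled messages. The neighbor sampling guarantee of Sato et al. (2022) assumes bounded messages. The finite-variance estimator of Syed & Wang (2023) assumes a fourth moment, which here can grow with the graph.

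It is also unclear which costs are necessary. One might expect to need $\epsilon^{-2}$ nodes, $1/h$ random walks per node, and $L$ steps per walk. However, walks can branch and share steps, and an algorithm can abandon uninformative nodes. Moreover, $L$ propagation steps are approximated by a polynomial of degree about $\sqrt L$ (Sachdeva & Vishnoi, 2014). The closest lower bounds we know, for node embeddings (Sato et al., 2022) and for MMD from direct samples (Tolstikhin et al., 2016), are of order $\epsilon^{-2}$ and do not grow with $L$ or $1/h$.

In this study, we prove that the three costs multiply and that no further factor is needed. For undirected graphs with features of norm at most one, least bandwidth $h\le1$ and small $\epsilon$, the worst-case query complexity of one distance is
$$\Theta\!\left(\frac{L}{h\epsilon^2}\right).$$
The lower bound hides a slightly biased sign at the far end of a passage of length about $\sqrt L$. We show that every exploration strategy pays $\Omega(L)$ queries per crossing on average. The upper bound uses an unbiased estimator for smooth bounded functions of a mean, whose cost and variance are controlled by a second moment alone.

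## 2 PRELIMINARY

Definitions 1 and 2 restate the model of Sun & Fan (2024). Throughout, $|\cdot|$ is the Euclidean norm.

**Definition 1.** *(Propagated Features)* Let $G$ have $n$ nodes, adjacency matrix $A$, and feature matrix $Z\in\mathbb R^{n\times d}$, which holds attributes or one-hot labels. Put
$$\tilde A=A+I,\qquad \tilde d_v=\sum_u\tilde A_{vu},\qquad \tilde D=\operatorname{diag}(\tilde d_v),\qquad U=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}.$$
For $L\ge1$, let $z_v$ be row $v$ of $U^LZ$, and let $\mu_G=\frac1n\sum_v\delta_{z_v}$.

**Definition 2.** *(MMD-GK)* For a finite signed measure $\nu$, a bandwidth $b>0$ and a nonempty set $H$ of bandwidths, let
$$\|\nu\|_b^2=\iint e^{-|x-y|^2/b}\,d\nu(x)\,d\nu(y),\qquad \|\nu\|_H=\sup_{b\in H}\|\nu\|_b .$$
The distance between two graphs is $d_H(G,G')=\|\mu_G-\mu_{G'}\|_H\le\sqrt2$. The kernel is $s_L(G,G')=\exp(-\gamma\, d_H(G,G')^2)$, where $\gamma>0$.

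**Assumption 1.** *Graphs are simple and undirected, and every row of $Z$ has norm at most $1$.*

**Definition 3.** *(Query Complexity)* An algorithm knows the node set $\{1,\dots,n\}$ of each input graph. One query returns the degree of a node, its feature vector, its $i$-th neighbor, or whether two given nodes are adjacent. Queries may be adaptive and randomized.

For $N\ge2$, let $\mathsf Q(N,L,H,\epsilon)$ be the least query budget with which some algorithm succeeds on every $N$ graphs satisfying Assumption 1, whatever their sizes. Success means that, with probability at least $2/3$, all pairwise distances $d_H$ are returned with additive error at most $\epsilon$. Define $\mathsf Q_\gamma$ in the same way for the kernel values $s_L$.

## 3 VANILLA MMD GRAPH KERNEL

### 3.1 LOWER BOUND

The following is our main result (proved in Appendix C.1).

**Theorem 1.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Suppose $N\ge2$, $L\ge1$, $0<\epsilon\le\epsilon_0$, and $H$ contains a bandwidth $h\le1$. Then*
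$$\mathsf Q(N,L,H,\epsilon)\ \ge\ c\,N\log N\cdot\frac{L}{h\epsilon^2}.$$
*The bound already holds for regular graphs with three one-hot labels, whose size and degree are polynomial in $N,L,1/h,1/\epsilon$. It also holds for $\mathsf Q_\gamma$, with constants depending on $\gamma$.*

The theorem has three consequences for worst-case cost: *1) neither polynomial acceleration nor the sharing of walks can reduce the dependence on $L$; 2) a single small bandwidth makes the whole family expensive; 3) for the full Gaussian family $H=(0,\infty)$, no query budget works for all graph sizes.*

The hard graphs realize the following Markov chain.

**Definition 4.** *(Hub Chain)* Let $r=\lfloor\sqrt L\rfloor$, $p=1/(20r)$ and $\theta\in[0,1/2]$. The states are two *hubs* $s\in\{\pm1\}$ and the *passage states* $(s,s',i)$, where $s,s'\in\{\pm1\}$ and $0<i<r$. Identify $(s,s',0)$ with hub $s$ and $(s,s',r)$ with hub $s'$. A hub has its sign as its label, and a passage state has label $0$. Each transition makes a *move* in $\{-1,0,1\}$.

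- At a passage state, the moves $-1,0,1$ have probabilities $\frac14,\frac12,\frac14$. The move is added to $i$.
- At hub $s$, they have probabilities $\frac p2,1-p,\frac p2$. Move $0$ stays at the hub. Otherwise, draw $s'$ with probability $(1+ss'\theta)/2$. Go to $(s,s',1)$ on move $1$, and to $(s',s,r-1)$ on move $-1$.

The parameter $\theta$ affects only the correlation between the two ends of a passage. A hard graph has one part with $\theta=0$ and another with $\theta$ of order $\sqrt h$. Its distance from a reference graph reveals the relative sizes of the two parts.

### 3.2 A MATCHING ALGORITHM

Let $P=\tilde D^{-1}\tilde A$. A *walk sample* at $v$ runs $L$ steps of $P$ from $v$ to some node $u$, and returns $(\tilde d_v/\tilde d_u)^{1/2}Z_u$. A *batch* is the average of $\lceil1/h\rceil$ independent walk samples. We write
$$\Gamma(x,u)=\delta_x-\tfrac12\delta_{x+u}-\tfrac12\delta_{x-u},\qquad q(k)=\tfrac12\,3^{-|k|}\quad(k\in\mathbb Z).$$
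Note that $q$ is a probability distribution.

**Key Steps:** One batch gives a noisy position for $z_v$, and a randomly chosen second difference $\Gamma$ removes the resulting bias. The number of batches spent on this correction is set by the disagreement between the first two. The correction is then divided by its selection probability, averaged over all pairs that could have come first. This averaging prevents a rare large sample that arrives late from receiving an excessive weight.

---

**Algorithm 1:** MMD-GK Sketch

**Input:** query access to $G$; level $L$; bandwidth $h$; sample size $M$.

Perform the following steps $M$ times independently.

1. Choose a node $v$ uniformly. All batches below are independent batches at $v$.
2. Draw a pair of batches $(\xi_1,\xi_1')$. For any pair $(\xi_i,\xi_i')$, let $j_i$ be the least integer $j\ge0$ with $|\xi_i-\xi_i'|\le2^j\sqrt h$.
3. Draw $K\sim q$ and set $J=j_1+K$. If $J<0$, record $\nu=\delta_{\xi_1}$.
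4. Otherwise, draw further pairs until there are $2^J$, and compute
$$x_J=2^{-J}\sum_{i\le2^J}\frac{\xi_i+\xi_i'}2,\qquad u_J=2^{-J}\sum_{i\le2^J}\frac{\xi_i-\xi_i'}2,\qquad \bar q_J=2^{-J}\sum_{i\le2^J}q(J-j_i).$$
Record $\nu=\delta_{\xi_1}+\Gamma(x_J,u_J)/\bar q_J$.

**Output:** the average $\hat\mu_G$ of the $M$ recorded signed measures.

---

**Theorem 2.** *Suppose Assumption 1 holds and $h\le1$. Algorithm 1 makes $\mathcal O(ML/h)$ queries in expectation. Its output has at most $4M$ atoms and satisfies*
$$\mathbb E\sup_{b\ge h}\|\hat\mu_G-\mu_G\|_b^2\le\frac CM,$$
*where $C$ is an absolute constant.*

The proof is in Appendix C.2. The supremum is inside the expectation, so one sketch serves all bandwidths $b\ge h$ at once.

### 3.3 COMPUTATIONAL COMPLEXITY ANALYSIS

The two theorems determine the query complexity (see Appendix C.3).

**Theorem 3.** *Suppose $H$ has a least element $h\le1$, and let $N\ge2$, $L\ge1$ and $0<\epsilon\le\epsilon_0$. Then, with absolute constants,*
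$$\mathsf Q(N,L,H,\epsilon)=\Theta\!\left(N\log N\cdot\frac L{h\epsilon^2}\right).$$
*The same holds for $\mathsf Q_\gamma$, with the constants and $\epsilon_0$ depending on $\gamma$.*

Table 1 compares the costs for one pair of graphs. The term with $\epsilon^{-4}$ is the cost of comparing two sketches directly. We claim optimality for the number of queries only.

Table 1: Cost of one distance under Assumption 1, with $|H|=\kappa$, $\min H=h\le1$ and $\epsilon\le\epsilon_0$. Time is counted in unit-cost real arithmetic.

| Method | Error | Queries | Time |
|---|---|---|---|
| Sun & Fan (2024) | $0$ | $\mathcal O(n+m)$ | $\mathcal O(Lmd+\kappa n^2d)$ |
| Algorithm 1 | $\epsilon$ | $\mathcal O\big(\frac{L}{h\epsilon^2}\big)$ | $\mathcal O\big(\frac{L+d}{h\epsilon^2}+\frac{d+\kappa}{\epsilon^4}\big)$ |
| Any algorithm, worst case over $n$ | $\epsilon$ | $\Omega\big(\frac{L}{h\epsilon^2}\big)$ | $\Omega\big(\frac{L}{h\epsilon^2}\big)$ |

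## 4 DEEP MMD GRAPH KERNEL

The deep kernel replaces $U^LZ$ by $Z^{(L)}$, where $Z^{(0)}=Z$ and $Z^{(l)}=\sigma(UZ^{(l-1)}W^{(l)})$. The robustness bound of Sun & Fan (2024, Theorem 2) contains the product of the spectral norms of the weights. That product also enters the worst-case cost of evaluation.

**Corollary 1.** *Let $\sigma$ be ReLU or LeakyReLU, let $\beta_1,\dots,\beta_L>0$, and put $\beta=\prod_l\beta_l$. Suppose $H$ contains some $h\le\beta^2$, and $\epsilon\le\epsilon_0$. There are weights with $\|W^{(l)}\|_2=\beta_l$ for which estimating all deep distances among $N$ graphs, in the sense of Definition 3, takes $\Omega(N\log N\cdot L\beta^2/(h\epsilon^2))$ queries.*

*Proof.* Take $W^{(l)}=\beta_lI_3$. One-hot features stay nonnegative, so $Z^{(L)}=\beta U^LZ$. Apply Theorem 1 to the family $H/\beta^2$. $\square$

## 5 RELATED WORK

Appendix A discusses earlier results and the origins of the techniques used here.

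## 6 CONCLUSION

We have determined the worst-case query complexity of vanilla MMD-GK, up to constants, for undirected graphs with features of norm at most one, least bandwidth at most one, and small additive error. The dependence on graph size can be removed, but the factor $L/(h\epsilon^2)$ cannot. Our hard graphs have large degree and are disconnected. We do not settle the complexity at bounded degree, and we give no matching algorithm for nonlinear activations.

## A RELATED WORK

### A.1 SAMPLING ON GRAPHS

Sampling has given size-independent estimates of graphlet frequencies (Shervashidze et al., 2009) and of normalized spectra (Cohen-Steiner et al., 2018). Iamaletdinov et al. (2026) obtained such estimates for random walk kernels at bounded degree.

The closest work is Sato et al. (2022). Under boundedness and Lipschitz assumptions, they approximate one node embedding of a possibly nonlinear $L$-layer network with $\tilde{\mathcal O}(\epsilon^{-2L})$ queries. They also prove that $\epsilon^{-2}$ is optimal for one layer. Our target is the distribution of linearly propagated features. For it we need no degree assumption, and the bounds match at every depth.

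The reduction from random graphs to forests follows the standard approach of Goldreich & Ron (2002). The factor $1/(h\epsilon^2)$ corresponds to the cost of estimating a mixture of coins, determined by Lee & Valiant (2021). The factor $N\log N$ is familiar from noisy computation (Feige et al., 1994). The new parts of our lower bound are the construction that makes these coins visible to MMD-GK, and the proof that each toss costs $\Omega(L)$ queries.

### A.2 MMD AND NESTED EXPECTATIONS

For direct samples, Sriperumbudur et al. (2009) control the generalized MMD through Rademacher chaos. Lemma 6 adapts that approach to signed measures with second-difference corrections.

These corrections come from multilevel Monte Carlo (Giles, 2015; Blanchet & Glynn, 2015), and adaptive inner sample sizes appear in Giles & Haji-Ali (2019). For one level of nesting, Syed & Wang (2023) obtain cost $\mathcal O(\epsilon^{-2})$ for smooth functions under a fourth moment. For Lipschitz functions under a second moment they obtain $\mathcal O(\epsilon^{-2(1+\delta)})$, while biased multilevel estimators lose logarithmic factors. Lemma 5 has no such loss under a second moment, for bounded functions with bounded second derivatives. Its averaged selection probability adapts an idea from survey sampling (Midzuno, 1952).

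## B EXAMPLE ILLUSTRATION

Both examples use $L=1$ and scalar attributes.

- **Example 1 (no uniform fourth moment).** Take a star with an odd number $n$ of nodes. Give the center attribute $0$, half the leaves $1$, and the other half $-1$. A walk sample at the center has mean zero and equals $\pm\sqrt{n/2}$ with probability $1-1/n$. The fourth central moment, averaged over all starting nodes, is therefore at least $(n-1)/4$.

- **Example 2 (undirectedness is needed).** Apply Definition 1 to a directed graph with a square number $n$ of nodes, with neighbor queries following outgoing arcs. Let $\sqrt n$ nodes be sinks with a common attribute $a\in\{0,1\}$. Every other node has attribute $0$ and an arc to every node but itself. Then $\mu_G=\delta_a$. If names and adjacency lists are ordered at random, $o(\sqrt n)$ queries meet a sink with probability $o(1)$. Determining $a$ therefore takes $\Omega(\sqrt n)$ queries.

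## C PROOF FOR THEOREMS

### C.1 PROOF OF THEOREM 1

*Proof.* Detailed balance shows that the hub chain is reversible, with stationary distribution
$$\pi_\theta(s)=\frac\rho2,\qquad \pi_\theta(s,s',i)=\frac{\rho p}2(1+ss'\theta),\qquad \rho=\frac1{1+2p(r-1)}\ge\frac{10}{11}.\tag{1}$$
Call $i\bmod r$ the *position* of a state, so that hubs have position $0$. The law of the positions and moves does not depend on $\theta$ or on the signs.

Let $z_\theta(a)$ be the expected one-hot label after $L$ steps from state $a$. Let $\mu_\theta$ be the law of $z_\theta(a)$ for $a\sim\pi_\theta$. The first lemma (proved in D.1) says that MMD detects a bias of order $\sqrt h$.

**Lemma 1.** *There is an absolute $c_0>0$ such that, for all $L\ge1$ and $h\le1$, some rational $\Delta$ with $0<\Delta\le\min(1/2,500\sqrt h)$ and denominator $\mathcal O(h^{-1/2})$ satisfies $\|\mu_\Delta-\mu_0\|_h\ge c_0$.*

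Fix this $\Delta$. Choose a rational $\tau\in[3\epsilon/c_0,4\epsilon/c_0]$ with denominator $\mathcal O(1/\epsilon)$. Taking $\epsilon_0\le c_0/16$ ensures $\tau\le1/4$.

For $w\in[0,1]$, the *$w$-forest* is an infinite sequence of independent rooted trees in which every node has infinitely many children. Each tree draws $\theta=\Delta$ with probability $w$, and $\theta=0$ otherwise. Its root has a state drawn from $\pi_\theta$, and each child's state is obtained from its parent's by an independent transition. A *step* explores a new root or a new child of an explored node. It reveals only that node's label.

**Lemma 2.** *Let $Q\ge1$. For $w\in\{0,\frac12,\frac12+\tau\}$ there are random regular graphs $G^w$ with three labels. Their size and degree are independent of $w$ and polynomial in $Q,L,1/h,1/\epsilon$. They have the following properties.*

*(a) Every realization satisfies $\mu_{G^w}=(1-w)\mu_0+w\mu_\Delta$.*

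*(b) An algorithm making $Q$ queries to independent graphs $G^{w_1},\dots,G^{w_N}$ can be simulated, to within total variation $1/20$, by at most $2Q$ steps in the corresponding independent forests. The simulator does not know the $w_i$.*

Suppose an algorithm succeeds with $Q$ queries. We may assume $Q\le N\log N\cdot L/(h\epsilon^2)$, which gives the stated bound on graph size. For $x\in\{0,1\}^{N-1}$, use the weights $w_i=\frac12+\tau x_i$ for $i<N$, and $w_N=0$. By Lemma 2(a),
$$d_H(G^{w_i},G^0)=w_i\,d_*,\qquad d_*=\|\mu_\Delta-\mu_0\|_H\in[c_0,\sqrt2].\tag{2}$$
The two possible values differ by at least $3\epsilon$. Hence some forest algorithm with at most $2Q$ steps outputs $\hat x=x$ with probability at least $0.6$, for every $x$.

We now identify the informative steps. For $r\ge2$, a *segment* is a maximal connected set of non-hub nodes in a forest. All its nodes share one pair $(s,s')$. An end of its passage is *seen* once the segment is entered from a hub at that end, or one of its nodes has an explored child at that end. A *toss* is a step at which the second end of a segment is first seen. For $r=1$, a toss is any step with a nonzero move.

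Let $Q_i$ and $T_i$ count the steps and the tosses in forest $i$.

**Lemma 3.** *For every forest algorithm with a bounded number of steps, and all weights, $\mathbb E\,T_i\le72\,\mathbb E\,Q_i/L$.*

Let $\mathbb P_x$ be the law of the *record*. This consists of the algorithm's random coins, the labels it sees, the positions of explored roots, and the moves along explored edges. The algorithm does not see the last two. Let $x^i$ be $x$ with bit $i$ flipped.

**Lemma 4.** $\mathrm{KL}(\mathbb P_x\|\mathbb P_{x^i})\le3\Delta^2\tau^2\,\mathbb E_xT_i$.

Lemmas 3 and 4 give, for every $x$,
$$\sum_{i<N}\mathrm{KL}(\mathbb P_x\|\mathbb P_{x^i})\le432\,\Delta^2\tau^2Q/L.\tag{3}$$

For a bound in the other direction, average over uniform $x$ and $i$. The average of $\mathbb P_x(\hat x=x)$ is at least $0.6$. The average of $\mathbb P_{x^i}(\hat x=x)$ equals that of $\mathbb P_x(\hat x=x^i)$, which is at most $0.4/(N-1)$. Write $\mathrm{kl}$ for the divergence between Bernoulli laws. By data processing and joint convexity, the average of $\mathrm{KL}(\mathbb P_x\|\mathbb P_{x^i})$ is at least
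$$\mathrm{kl}\Big(0.6\,\Big\|\,\frac{0.4}{N-1}\Big)\ge c_1\log N.$$
An absolute $c_1>0$ exists because the left side is positive for every $N\ge2$ and is asymptotic to $0.6\log N$. Comparing with (3) gives
$$Q\ge\frac{c_1(N-1)\log N\cdot L}{432\,\Delta^2\tau^2}.$$
The claim follows from $\Delta^2\le500^2h$ and $\tau\le4\epsilon/c_0$.

For kernel values, the derivative of $w\mapsto e^{-\gamma w^2d_*^2}$ has magnitude at least $\gamma c_0^2e^{-2\gamma}$ on $[\frac12,\frac34]$. Use this constant in place of $c_0$ when choosing $\tau$ and $\epsilon_0$. $\square$

### C.2 PROOF OF THEOREM 2

*Proof.* Since $U^L=\tilde D^{1/2}P^L\tilde D^{-1/2}$, a walk sample at $v$ has mean $z_v$. By reversibility, its second moment is at most
$$V_v:=\sum_uP^L(v,u)\frac{\tilde d_v}{\tilde d_u}=\sum_uP^L(u,v),\qquad\text{and}\qquad\frac1n\sum_vV_v=1.\tag{4}$$
A batch therefore satisfies $\mathbb E|\xi-z_v|^2\le hV_v$. It costs $\mathcal O(L/h)$ queries.

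Put $g(u)=\min(1,|u|^2/h)$. For one recorded measure, let $\omega=g(u_J)/\bar q_J$ if $J\ge0$, and $\omega=0$ otherwise.

**Lemma 5.** *Run steps 2–4 with i.i.d. vectors of mean $z$ satisfying $\mathbb E|\xi-z|^2\le hV$. Then:*

*(a) the expected number of pairs drawn is at most $1+2\sqrt{1+8V}$;*

*(b) $\mathbb E\,\omega^2\le14(1+8V)$;*

*(c) $\mathbb E\int F\,d\nu=F(z)$ for every bounded $C^2$ function $F$ with bounded second derivatives.*

Average over $v$ using (4). One repetition draws at most $7$ pairs in expectation, has $\mathbb E\,\omega^2\le126$, and satisfies $\mathbb E\int F\,d\nu=\int F\,d\mu_G$. This proves the query bound. The bound on atoms is immediate.

Write $\|\cdot\|_*=\sup_{b\ge h}\|\cdot\|_b$.

**Lemma 6.** *Let $\nu_i=\delta_{y_i}+\lambda_i\Gamma(x_i,u_i)$ be fixed measures, and let $\omega_i=|\lambda_i|g(u_i)$. For independent uniform signs $\chi_i$ and an absolute constant $C_1$,*
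$$\mathbb E\Big\|\sum_i\chi_i\nu_i\Big\|_*^2\le C_1\sum_i(1+\omega_i)^2.$$

For finitely supported $\nu$, the norm $\|\nu\|_*$ is the supremum of $|\int F\,d\nu|$ over a fixed class of functions. The class consists of finite combinations of Gaussians of a common bandwidth $b\ge h$, with norm at most one in the corresponding reproducing kernel Hilbert space. Lemma 5(c) applies to each such $F$. For an independent copy $\hat\mu_G'$, Jensen's inequality and symmetrization give
$$\mathbb E\|\hat\mu_G-\mu_G\|_*^2\le\mathbb E\|\hat\mu_G-\hat\mu_G'\|_*^2\le\frac4{M^2}\,\mathbb E\Big\|\sum_{i\le M}\chi_i\nu_i\Big\|_*^2\le\frac{4C_1\,\mathbb E(1+\omega)^2}M .\qquad\square$$

### C.3 PROOF OF THEOREM 3

*Proof.* The lower bound is Theorem 1. For the upper bound, take $M=\lceil40C/\epsilon^2\rceil$. By Markov's inequality, each sketch has $\|\hat\mu_G-\mu_G\|_*\le\epsilon/2$ with probability at least $0.9$. Hence $\|\hat\mu_G-\hat\mu_{G'}\|_H$ is within $\epsilon$ of $d_H(G,G')$ with probability at least $0.8$.

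Sketch every graph $\mathcal O(\log N)$ times, and take the median estimate for each pair. By Hoeffding's inequality and a union bound, all medians are accurate with probability at least $0.9$. Aborting at ten times the bound on the expected number of queries loses probability at most $0.1$. For kernel values, note that $x\mapsto e^{-\gamma x^2}$ is $\sqrt\gamma$-Lipschitz. $\square$

## D PROOF FOR LEMMAS

### D.1 PROOF FOR LEMMA 1

*Proof.* Start the chain at a hub. A *crossing* is an excursion that leaves its passage at the end opposite to its entrance. For $r=1$, every nonzero move is a crossing. Let $\alpha_k(t)$ be the probability of being at a hub at time $t$ after exactly $k$ crossings. It does not depend on $\theta$.

Consider the walk with steps $-1,0,1$ of probabilities $\frac14,\frac12,\frac14$, started at $1$. Let $f(t)$ be the probability that it first meets $\{0,r\}$ at time $t$, and does so at $r$. The gambler's ruin formulas give
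$$\sum_tf(t)=\frac1r,\qquad\sum_tt\,f(t)=\frac{2(r^2-1)}{3r}.$$

The position chain is reversible and holds with probability at least $1/2$. Its eigenvalues are nonnegative, so its return probability to $0$ is always at least $\rho$. The expected number of crossings by time $t$ is at most $tp/r$. For $t\le L\le4r^2$, this gives
$$\alpha_0(t)\ge\tfrac{10}{11}-\tfrac15\ge\tfrac12 .$$
Decomposing at the unique crossing, and using $L\ge r^2$,
$$\alpha_1(L)=\sum_{t<L}\ \sum_{u=0}^{L-1-t}\alpha_0(u)\,p\,f(t)\,\alpha_0(L-1-t-u)\ \ge\ \frac p{4r}\Big(L-\frac{2r^2}3\Big)\ge\frac1{240}.$$

Given the moves, each crossing multiplies the hub sign by an independent sign of mean $\theta$. Starting from hub $+1$, the probabilities of labels $+1$ and $-1$ at time $L$ therefore differ by
$$\phi(\theta)=\sum_k\alpha_k(L)\,\theta^k .$$
Their sum does not depend on $\theta$. So the points $z_\theta(\pm1)$ lie on one fixed line, at coordinates $\pm\phi(\theta)/\sqrt2$. Moreover, $\phi(0)\ge0$ and $\phi(\Delta)-\phi(0)\ge\Delta/240$.

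Suppose first that $h\le h_0:=10^{-6}$. Choose $\Delta\in[480\sqrt h,500\sqrt h]$ to be a multiple of $1/\lceil h^{-1/2}\rceil$. Let $\eta_\theta=\frac12\delta_{z_\theta(1)}+\frac12\delta_{z_\theta(-1)}$. Every atom of $\eta_0$ is at squared distance at least $2h$ from every atom of $\eta_\Delta$. Hence $\|\eta_\Delta-\eta_0\|_h^2\ge1-2e^{-2}$. The hubs have mass $\rho$, so
$$\|\mu_\Delta-\mu_0\|_h\ge\rho\sqrt{1-2e^{-2}}-(1-\rho)\sqrt2\ge\tfrac12 .$$

For $h_0<h\le1$, use the $\Delta$ chosen for $h_0$. Consider the triples $(\mu,\mu',b)$ in which $\mu,\mu'$ are probability measures on the standard simplex of $\mathbb R^3$, $\|\mu-\mu'\|_{h_0}\ge1/2$, and $b\in[h_0,1]$. This set is compact when measures carry the weak topology. The function $\|\mu-\mu'\|_b$ is continuous on it, and is positive because Gaussian kernels are characteristic. Its minimum is an absolute positive constant. $\square$

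### D.2 PROOF FOR LEMMA 2

*Proof.* Take the disjoint union of the chains for $\theta=0$ and $\theta=\Delta$, omitting the second if $w=0$. Let $S$ be its transition matrix, and let $\pi=(1-w)\pi_0\oplus w\pi_\Delta$. For the three values of $w$, all entries of $S$ and $\pi$ have a common denominator of polynomial size.

Choose $D$ so that $DS$ is integral. Choose $n_0$ so that every $n_0\pi(a)$ is an even integer at least $D$. Use the same $D$ and $n_0$ for all three weights. Build a base graph with $n_0\pi(a)$ nodes of state $a$ as follows.

- Inside class $a$, place a regular graph of degree $DS(a,a)-1$.
- Between classes $a\ne a'$, place a biregular graph with degrees $DS(a,a')$ and $DS(a',a)$.

These simple graphs exist by the choice of sizes and by detailed balance.

To obtain $G^w$, replace each base node by $R$ copies, and each base edge by an independent uniform perfect matching between the two sets of copies. Then permute the node names and all adjacency lists uniformly.

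(a) The graph is $(D-1)$-regular, so $U=\tilde A/D$. The closed neighborhood of a node of state $a$ contains exactly $DS(a,a')$ nodes of state $a'$. Its propagated feature is therefore $z_\theta(a)$, and (a) follows.

(b) We may assume that no query is repeated. The simulator treats a node first named by the algorithm as a new root. It answers a neighbor query with a new child, under a uniformly chosen unused name. It declares two nodes adjacent exactly when they are parent and child. This takes at most $2Q$ steps.

To couple it with the graph, expose the random choices only when needed. For now, answer adjacency queries by the simulator's rule. Suppose $D,R\ge4Q$ and the coupling has not yet failed.

- A new root is uniform among unnamed nodes. Its state is within $\mathcal O(Q/R)$ of $\pi$ in total variation.
- A neighbor query selects a uniform incident edge among those not yet indexed at that node. The state at its other end is within $\mathcal O(Q/D)$ of a transition of $S$.
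- This edge leads to the parent with probability $\mathcal O(1/D)$. Otherwise its endpoint is uniform among at least $R-Q$ copies, and is already named with probability $\mathcal O(Q/R)$.

At the end, the unexposed parts of the matchings are still uniform. So each negative adjacency answer was wrong with probability at most $1/(R-Q)$. The total failure probability is $\mathcal O(Q^2/D+Q^2/R)$. It is at most $1/20$ once $D$ and $R$ exceed a sufficiently large constant times $Q^2$. $\square$

### D.3 PROOF FOR LEMMA 3

*Proof.* If $r=1$, then $L\le3$ and $T_i\le Q_i$ suffices. Let $r\ge2$, and put $\ell=\lfloor r/2\rfloor$. Then $\ell^2\ge r^2/9\ge L/36$.

*Fixed trees.* Take a rooted tree with $j$ edges. Put on its edges independent increments of mean zero and variance $1/2$, with $X_u$ on the edge above $u$. Let $Y_v\ge0$ be the largest sum along a downward path from $v$, allowing the empty path. Then
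$$Y_v^2\le\sum_{u\text{ child of }v}(X_u+Y_u)^2 .$$
Since $X_u$ is independent of $Y_u$, induction gives $\mathbb E\,Y_{\rm root}^2\le j/2$. Apply Markov's inequality to this bound and to its version for $-X$. We get
$$\Pr(\text{some path from the root has a sum of magnitude at least }\ell)\le j/\ell^2.\tag{5}$$

*Anchors.* An *anchor* is an explored node of position $\ell$ that has no proper ancestor of position $\ell$ in its segment. Its *territory* consists of itself and its descendants in that segment. Territories are disjoint. Charge to an anchor every step that explores a child of a node in its territory. The anchor *succeeds* if such a step returns a hub.

Each segment has at most one toss. If it has one, its explored downward paths include one that reaches a hub through position $\ell$. Indeed, a segment entered from a hub must be traversed to the opposite end, and a segment containing a root must be explored to both ends. The first node of position $\ell$ on that path is a successful anchor. So $T_i$ is at most the number of successful anchors in forest $i$.

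*The cost of a success.* Fix a node $v$ of the infinite forest. Condition on the algorithm's coins, on all tree parameters, and on the states of all nodes, in all forests, other than the proper descendants of $v$. This determines whether $v$ becomes an anchor. Suppose it does.

Run the algorithm hypothetically, answering label $0$ at every proper descendant of $v$. It explores a deterministic list $v_1,\dots,v_k$ of such descendants. Every prefix of the list forms a tree together with $v$. Let $\zeta$ be the first index for which $v_\zeta$ is really a hub, with $\zeta=\infty$ if there is none.

The real and hypothetical runs agree until $v_\zeta$ is explored. Thus $v$ succeeds exactly when $\zeta\le k$, and it is charged at least $\min(\zeta,k)$ steps. Until a hub is met, the moves are independent increments of mean zero and variance $1/2$. Both ends of the passage are at distance at least $\ell$ from $v$. Hence (5) gives
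$$\Pr(\zeta\le t)\le t/\ell^2\qquad\text{for all }t\ge0 .$$
Let $a=\Pr(\zeta\le k)$, so that $k\ge a\ell^2$. Then
$$\mathbb E\min(\zeta,k)=(1-a)k+\int_0^\infty\Pr(t<\zeta\le k)\,dt\ \ge\ (1-a)a\ell^2+\int_0^{a\ell^2}\Big(a-\frac t{\ell^2}\Big)dt\ \ge\ \frac{a\ell^2}2 .$$
Remove the conditioning and sum over $v$. Each step is charged at most once, so
$$\mathbb E\,T_i\le2\,\mathbb E\,Q_i/\ell^2\le72\,\mathbb E\,Q_i/L.\qquad\square$$

### D.4 PROOF FOR LEMMA 4

*Proof.* Reveal each step of the record in two stages: first its root position or move, and then its label. Given the past record, the first stage has a law that does not depend on any $\theta$.

In the second stage, the sign at an end of a passage can be drawn when that end is first seen. By Definition 4 and (1), there are three cases.

- The label is already determined by the record.
- The label is the first sign seen in its tree. It is uniform and independent of $\theta$.
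- The step is a toss. Given $\theta$ and the past, the new sign agrees with the known sign at the other end with probability $(1+\theta)/2$.

Only tosses in forest $i$ contribute to the divergence. Consider one of them. Let $\Lambda$ be the likelihood ratio of the earlier tosses in its tree, for $\theta=\Delta$ against $\theta=0$. Since the trees are independent, the posterior probability of $\theta=\Delta$ is $w\Lambda/(w\Lambda+1-w)$. For $w\in[\frac12,\frac34]$, its derivative in $w$ is
$$\frac{\Lambda}{(w\Lambda+1-w)^2}\le\frac1{4w(1-w)}\le\frac43 .$$
The agreement probabilities under $\mathbb P_x$ and $\mathbb P_{x^i}$ therefore differ by at most $\frac23\Delta\tau$. Both lie in $[\frac12,\frac34]$. Since $\mathrm{kl}(a\|b)\le(a-b)^2/(b(1-b))$, the toss contributes at most $\frac{64}{27}\Delta^2\tau^2\le3\Delta^2\tau^2$. The chain rule completes the proof. $\square$

### D.5 PROOF FOR LEMMA 5

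*Proof.* Regard the pairs as an infinite i.i.d. sequence, so that $x_t,u_t,\bar q_t$ are defined for every $t\ge0$. By the definition of $j_1$,
$$\mathbb E\,4^{j_1}\le1+4\,\mathbb E|\xi_1-\xi_1'|^2/h\le1+8V.$$

(a) At most $1+2^J$ pairs are drawn. We have $\mathbb E\,2^K=8/5$ and $\mathbb E\,2^{j_1}\le\sqrt{1+8V}$, and $K$ is independent of $j_1$.

(b) Let $\Phi$ be a bounded or nonnegative function of the first $2^t$ pairs that is invariant under permuting the pairs. Exchangeability gives
$$\mathbb E\Big[\mathbf 1_{\{J=t\}}\frac{\Phi}{\bar q_t}\Big]=\mathbb E\Big[\frac{q(t-j_1)}{\bar q_t}\,\Phi\Big]=\mathbb E\,\Phi.\tag{6}$$
In particular, $\mathbb E\,\omega^2=\sum_{t\ge0}\mathbb E[g(u_t)^2/\bar q_t]$.

Condition on the differences $\xi_i-\xi_i'$ up to sign. This fixes all $j_i$ and $\bar q_t$, and leaves the signs independent and uniform. For fixed vectors $y_i$, expansion gives $\mathbb E|\sum_i\chi_iy_i|^4\le3(\sum_i|y_i|^2)^2$. So the conditional expectation of $g(u_t)^2$ is at most
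$$\min\Big(1,\sum_{i\le2^t}4^{j_i-t}\Big)^2\le\Big(\sum_{i\le2^t}\min(1,4^{j_i-t})\Big)^2=\Big(2^{-t}\sum_{i\le2^t}2^{j_i-|t-j_i|}\Big)^2 .$$
By Cauchy–Schwarz, the last expression divided by $\bar q_t$ is at most
$$2^{-t}\sum_{i\le2^t}\frac{4^{j_i-|t-j_i|}}{q(t-j_i)}=2^{-t}\sum_{i\le2^t}2\cdot4^{j_i}\Big(\frac34\Big)^{|t-j_i|}.$$
Take expectations and sum over $t$. Since $\sum_{k\in\mathbb Z}(3/4)^{|k|}=7$, we obtain $\mathbb E\,\omega^2\le14\,\mathbb E\,4^{j_1}$.

(c) Let $\partial_u$ denote differentiation along $u$. Taylor's formula gives
$$\int F\,d\Gamma(x,u)=-\frac12\int_{-1}^1(1-|a|)\,\partial_u^2F(x+au)\,da.\tag{7}$$
Together with the boundedness of $F$, this shows $|\int F\,d\Gamma(x,u)|\le C_F\,g(u)$. The correction is therefore integrable by (b).

Let $F_t$ be the expectation of $F$ at the mean of $2^t$ independent copies of $\xi$. By (6),
$$\mathbb E\int F\,d\nu=F_0+\sum_{t\ge0}(F_{t+1}-F_t)=\lim_{t\to\infty}F_t=F(z).$$
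The last equality is the law of large numbers. $\square$

### D.6 PROOF FOR LEMMA 6

*Proof.* We use two published inequalities.

- *Bonami's lemma* (O'Donnell, 2014, Section 9.1). A polynomial $X$ of degree at most two in independent uniform signs satisfies $\mathbb EX^4\le81(\mathbb EX^2)^2$.
- *Móricz (1976, Theorem 1).* Let $a_e\ge0$, and let $X_e$ be random variables, indexed by a finite ordered set. Suppose $\mathbb E(\sum_{e\in I}X_e)^4\le(\sum_{e\in I}a_e)^2$ for every interval $I$. Then $\mathbb E\max_k(\sum_{e\le k}X_e)^4\le C_2(\sum_ea_e)^2$, with $C_2$ absolute.

Rescale so that $h=1$. For $t\in[0,1]$, put
$$\psi_{ij}(t)=\iint e^{-t|x-y|^2}\,d\nu_i(x)\,d\nu_j(y).$$
We first show that, for an absolute $C_3$,
$$|\psi_{ij}(0)|+\int_0^1|\psi_{ij}'(t)|\,dt\le B_{ij}:=C_3(1+\omega_i)(1+\omega_j).\tag{8}$$

If $|u|\ge1$, then $\Gamma(x,u)$ is a combination of point evaluations of total absolute weight $2g(u)$. If $|u|<1$, then by (7) it is a mixture of second derivatives along a unit vector, of total absolute weight $g(u)/2$. It therefore suffices to bound the left side of (8) by a constant for the functions
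$$t\mapsto\partial_{e_1}\cdots\partial_{e_k}e^{-t|y|^2},\qquad k\in\{0,2,4\},\quad|e_1|=\dots=|e_k|=1 .$$
Each is a combination, with bounded coefficients independent of $t$, of the functions
$$t^{k/2}\cdot(t|y|^2)^j\,e^{-t|y|^2},\qquad0\le j\le k/2.$$
On $[0,1]$, the first factor is bounded and monotone. The remaining factor is bounded uniformly in $y$ and has at most two monotone pieces. This proves (8), with no dependence on the dimension.

Expanding the square gives
$$\Big\|\sum_i\chi_i\nu_i\Big\|_*^2\le\sum_iB_{ii}+2\sup_{0\le t\le1}\Big|\sum_{i<j}\chi_i\chi_j\psi_{ij}(t)\Big|.$$
By (8), $\psi_{ij}$ is the distribution function of a signed measure on $[0,1]$ of total variation at most $B_{ij}$. We can thus write $\psi_{ij}(t)=\mathbb E[b_{ij}\mathbf 1_{\{t_{ij}\le t\}}]$, for random $(b_{ij},t_{ij})$ that are independent of the signs and satisfy $|b_{ij}|\le B_{ij}$.

By Jensen's inequality, it suffices to bound the expected supremum for fixed values of these variables. Order the pairs $i<j$ by $t_{ij}$. The supremum is then at most the largest absolute partial sum of the terms $b_{ij}\chi_i\chi_j$. These terms are orthogonal, so Bonami's lemma verifies Móricz's hypothesis with weights $9B_{ij}^2$. The expected supremum is therefore
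$$\mathcal O\Big(\Big(\sum_{i<j}B_{ij}^2\Big)^{1/2}\Big)=\mathcal O\Big(\sum_i(1+\omega_i)^2\Big).\qquad\square$$
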